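\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[textwidth=6in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\LD}{\mathcal{LD}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dmid}{\,\|\,}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A short proof of the error bound for optimal Gaussian approximations to Diaconis--Ylvisaker posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Diaconis--Ylvisaker prior, the posterior for a saturated log-linear model is the distribution of the log ratios of a Dirichlet vector. Johndrow and Bhattacharya gave a finite-sample bound on the Kullback--Leibler divergence from this posterior to the closest Gaussian, by evaluating the divergence and estimating the resulting special functions. We prove their theorem without evaluating that divergence. The problem reduces to a single log-gamma variable, for which we bound the symmetrized divergence, so that no normalizing constant appears. The only estimates that remain follow from the concavity of the digamma function. The argument also removes one term from the bound and the restriction on the Dirichlet parameters.
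\end{abstract}

\noindent\emph{Keywords:} conjugate prior; contingency table; Jeffreys divergence; Kullback--Leibler divergence; log-gamma distribution.

\section{Introduction}

Bayesian analysis of a contingency table is particularly convenient when the saturated log-linear model is given its conjugate prior \citep{diaconis1979}, since updating amounts to adding the cell counts to the hyperparameters. Credible regions for the log-linear parameters are harder to obtain, and it is common to replace the posterior by a Gaussian. One would then like to know which Gaussian to use, and how large the error can be for the table at hand.

Such approximations go back at least to \citet{lindley1964}, who obtained the approximate normality of contrasts in the log cell probabilities from that of the logarithm of a gamma variable. \citet{bloch1967} refined his approximation by asymptotic expansion. \citet{aitchison1980} found the logistic normal distribution closest to a given Dirichlet in Kullback--Leibler divergence, which identifies the best Gaussian for the log ratios. More recent error bounds for the multinomial model use density expansions \citep{ouimet2022}, Stein's method \citep{fischer2022} or refinements of the Laplace approximation \citep{katsevich2023}; these concern other Gaussians and other measures of error.

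The main theorem of \citet[Theorem 3.1]{johndrow2015} exhibits the optimal Gaussian and bounds its Kullback--Leibler error explicitly in terms of the cell counts. Theirs is the only proof of this bound that we know of. It moves to the simplex and writes the minimal divergence as a sum of four terms. These are estimated using Stirling's formula with remainder, two-sided bounds for the digamma and trigamma functions that rely on \citet{chen2003}, and a formula for the determinant of the covariance matrix. The leading parts of the estimates then cancel.

In this article, we give a proof that needs no form of Stirling's formula, no determinant and no quoted polygamma inequality. It starts from Lindley's gamma variables, which reduce the problem to one dimension. There we add the reverse divergence to the one of interest, obtaining the symmetrized divergence of \citet{jeffreys1946}. That normalizing constants cancel in this sum is well known, and underlies the Monte Carlo diagnostics of \citet{cusumano2016} and \citet{domke2021}; the latter also uses auxiliary variables to obtain upper bounds. Our contribution is the observation that, for a log-gamma variable and a suitably chosen Gaussian, the sum can be computed in one line and is already small enough to give the theorem.

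\section{Background}

We fix notation for the model and the prior, and then list the properties of the Kullback--Leibler divergence that will be used. Throughout, $\psi=(\log\Gamma)'$ is the digamma function.

\subsection{Log-linear models}

Let $y=(y_0,\ldots,y_d)^\T$, with $d\ge1$, be multinomial counts with cell probabilities $\pi=(\pi_0,\ldots,\pi_d)^\T$. The natural parameter $\theta\in\R^d$ has entries $\theta_j=\log(\pi_j/\pi_0)$. Other parametrizations of the saturated model, such as the corner parametrization by main effects and interactions, have the form $\theta=X\theta^*$ with $X$ non-singular.

\subsection{Conjugate priors for log-linear models}

For $\beta\in(0,\infty)^{d+1}$, let $\LD(\beta)$ be the distribution of $\theta$ when $\pi$ is Dirichlet with parameter $\beta$. These are the Diaconis--Ylvisaker priors for $\theta$, and the prior $\LD(\alpha)$ leads to the posterior $\LD(\alpha+y)$.

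The logarithm $U$ of a gamma variable with shape $b>0$ and unit scale has density
\[
f_b(u)=\exp(bu-e^u)/\Gamma(b),\qquad u\in\R .
\]
Its cumulant generating function is $\log\Gamma(b+t)-\log\Gamma(b)$ for $t>-b$, so
\begin{equation}\label{eq:moments}
E(U)=\psi(b),\qquad \var(U)=\psi'(b),\qquad E(e^U)=b .
\end{equation}
A Dirichlet vector is a vector of independent gamma variables divided by their sum, and the sum cancels from $\pi_j/\pi_0$. Hence, if $U_j\sim f_{\beta_j}$ independently for $j=0,\ldots,d$,
\begin{equation}\label{eq:rep}
(U_1-U_0,\ldots,U_d-U_0)^\T\sim\LD(\beta).
\end{equation}

\subsection{Kullback--Leibler divergence}

For distributions $P$ and $Q$ with positive densities $p$ and $q$, let $D(P\dmid Q)=D(p\dmid q)=\int p\log(p/q)$.\footnote{The definition displayed in \citet{johndrow2015} has the expectation under the second argument. This is a misprint, and their proof uses the definition given here.} We use three textbook facts \citep{cover2006}. The divergence is non-negative. It is additive over independent coordinates. Finally, it cannot increase when the same map is applied to both distributions; this is the data processing inequality. The second fact is immediate from the definition, and the first and third are Jensen's inequality and its conditional form.

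\section{Main results}

The following theorem identifies the Gaussian closest to $\LD(\beta)$ and bounds the error. Taking $\beta=\alpha+y$ gives the corresponding statement about the posterior.

\begin{theorem}\label{thm:main}
Let $\beta_0,\ldots,\beta_d>0$, and let $\mu^*\in\R^d$ and $\Sigma^*\in\R^{d\times d}$ have entries
\[
\mu_j^*=\psi(\beta_j)-\psi(\beta_0),\qquad
\sigma^*_{jj'}=\psi'(\beta_j)\delta_{jj'}+\psi'(\beta_0),
\]
where $\delta_{jj'}$ is the Kronecker delta. Then
\begin{equation}\label{eq:main}
D\{\LD(\beta)\dmid\No(\mu^*,\Sigma^*)\}
=\inf_{\mu,\Sigma}D\{\LD(\beta)\dmid\No(\mu,\Sigma)\}
<\frac12\sum_{j=0}^d\frac1{\beta_j},
\end{equation}
with $\mu$ ranging over $\R^d$ and $\Sigma$ over the positive definite $d\times d$ matrices.
\end{theorem}

Theorem 3.1 of \citet{johndrow2015} asserts the equality in \eqref{eq:main} and, when every $\beta_j>1/2$, the inequality with an additional term $1/(6B)$ on the right, where $B=\sum_{j=0}^d\beta_j$. It is therefore contained in Theorem \ref{thm:main}.

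The equality is the familiar principle that the closest Gaussian is the one with matching moments. It also leaves us free to prove the inequality with any Gaussian we like. We choose the one obtained from \eqref{eq:rep} by replacing each $U_j$ with a normal variable of the same mean and of variance $1/\beta_j$, in place of the true variance $\psi'(\beta_j)$. Lemma \ref{lem:one} shows that the $j$th replacement costs less than $1/(2\beta_j)$, and summing gives \eqref{eq:main}. The Appendix contains the complete argument.

Since the proof uses only that $\theta$ is a linear function of the $U_j$, it applies equally to other parametrizations and to subsets of the parameters. Let $C$ be the $d\times(d+1)$ matrix of the map $u\mapsto(u_1-u_0,\ldots,u_d-u_0)^\T$, with columns numbered $0,\ldots,d$.

\begin{corollary}\label{cor:main}
Let $\theta\sim\LD(\beta)$, let $M$ be a $k\times d$ matrix of rank $k\ge1$, and let $S$ index the non-zero columns of $MC$. If $P_M$ is the distribution of $M\theta$, then $D(P_M\dmid Q)$ is minimized over non-degenerate Gaussians $Q$ by $\No(M\mu^*,M\Sigma^*M^\T)$, and the minimum is less than $\frac12\sum_{j\in S}1/\beta_j$.
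\end{corollary}

The choice $M=X^{-1}$ covers the parametrization $\theta=X\theta^*$. For a single log odds ratio, $S$ consists of the four cells involved, whatever the size of the table.

\section{Discussion}

The two steps of the proof remove different parts of the original calculation. Passing to independent gamma variables removes the determinant of $\Sigma^*$ and every term involving $B$. Symmetrizing removes $\log\Gamma(\beta_j)$ and the Gaussian normalizing constant, which would otherwise have to be compared through Stirling's formula. Each step discards a non-negative quantity, and we do not claim that the constant $1/2$ in \eqref{eq:main} is the best possible. The same approach may be useful for other conjugate posteriors that are linear images of independent variables, provided that the unnormalized log densities of those variables have explicit Gaussian expectations.

\appendix
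\section{Proof of main results}

\subsection{Preliminaries}

We need one lemma. The inequalities \eqref{eq:chord} in its proof are classical, as is the use of concavity to derive such bounds \citep[see, e.g.,][]{merkle1998}; we include the derivation.

\begin{lemma}\label{lem:one}
Let $b>0$ and let $g_b$ be the density of $\No\{\psi(b),1/b\}$. Then $D(f_b\dmid g_b)<1/(2b)$.
\end{lemma}

\begin{proof}
For some constant $c$,
\[
\log\frac{f_b(u)}{g_b(u)}=c+bu-e^u+\frac b2\{u-\psi(b)\}^2 .
\]
Integrate this against $f_b-g_b$. The terms $c+bu$ contribute nothing, since the two densities have the same mass and mean. By \eqref{eq:moments} and the formula for a lognormal mean,
\begin{equation}\label{eq:sym}
D(f_b\dmid g_b)\le D(f_b\dmid g_b)+D(g_b\dmid f_b)
=\Big\{e^{\psi(b)+1/(2b)}-b\Big\}+\frac b2\Big\{\psi'(b)-\frac1b\Big\}.
\end{equation}

The identity $\Gamma(b+1)=b\Gamma(b)$ says that $\int_b^{b+1}\psi=\log b$. Differentiating gives $\psi(b+1)=\psi(b)+1/b$ and $\psi'(b+1)=\psi'(b)-1/b^2$. Now $\psi$ is strictly concave, because $\psi'(z)=\sum_{n\ge0}(z+n)^{-2}$ is strictly decreasing on $(0,\infty)$. Its chord over $[b,b+1]$, which has average height $\psi(b)+1/(2b)$ and slope $1/b$, therefore lies below the graph and is steeper than the tangent at $b+1$. That is,
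\begin{equation}\label{eq:chord}
\psi(b)+\frac1{2b}<\log b,\qquad \psi'(b)-\frac1{b^2}<\frac1b .
\end{equation}
So the first term on the right of \eqref{eq:sym} is negative, and the second is less than $1/(2b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

By \eqref{eq:moments} and \eqref{eq:rep}, $P=\LD(\beta)$ has mean $\mu^*$ and covariance $\Sigma^*$, which is positive definite because $P$ has a density. Let $Q^*=\No(\mu^*,\Sigma^*)$, let $Q$ be any non-degenerate Gaussian on $\R^d$, and write $q^*$ and $q$ for their densities. The function $\log(q^*/q)$ is a polynomial of degree at most two, so it has the same finite expectation under $P$ as under $Q^*$. This gives the Pythagorean identity \citep[cf.][]{csiszar1975}
\[
D(P\dmid Q)=D(P\dmid Q^*)+E_P\log(q^*/q)=D(P\dmid Q^*)+D(Q^*\dmid Q).
\]
The last term is non-negative, which proves the equality in \eqref{eq:main}.

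For the inequality, take independent $V_j\sim g_{\beta_j}$ for $j=0,\ldots,d$, and let $Q$ be the distribution of $(V_1-V_0,\ldots,V_d-V_0)^\T$, a non-degenerate Gaussian. By \eqref{eq:rep}, data processing, additivity and Lemma \ref{lem:one},
\[
D(P\dmid Q)\le\sum_{j=0}^dD(f_{\beta_j}\dmid g_{\beta_j})<\frac12\sum_{j=0}^d\frac1{\beta_j}.
\]
This proves Theorem \ref{thm:main}.

For Corollary \ref{cor:main}, note that $P_M$ is the distribution of $MC(U_0,\ldots,U_d)^\T$, a linear function of rank $k$ of the variables $(U_j)_{j\in S}$, with mean $M\mu^*$ and covariance $M\Sigma^*M^\T$. The two paragraphs above apply with $MC$ in place of $C$ and the sums restricted to $S$. \qed

\end{document}
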